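\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem*{conditionp}{Condition 5$'$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Conv}{Conv}

\begin{document}

\title{A short proof of the multivariate chi-square limit for empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, MacEachern, and Peruggia calibrate simultaneous empirical likelihood tests by a multivariate chi-square limit.
We derive this limit from one elementary inequality, which places the log likelihood ratio statistic between two increasing functions of a quadratic form.
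The inequality survives minimization over a hypothesis, so no Lagrange multiplier or constrained estimator has to be constructed, bounded, or expanded.
The printed statement needs two amendments, and a counterexample shows that neither can be avoided.
The local radius must diverge, and for dependent data with a rate slower than root-$n$, the bound on the estimating functions must hold near the true parameter as well as at it.
For independent data, and for any data at the root-$n$ rate, two of the six original conditions can be deleted.
\end{abstract}

\noindent\textbf{Keywords:} Estimating function; Euclidean likelihood; Multiple testing; Multivariate chi-square distribution; Wilks' theorem.

\smallskip
\noindent\textbf{AMS Subject Classification:} 62G10; 62G20.

\section{Introduction}
When several hypotheses are tested on the data from one experiment, an accurate common cutoff depends on the joint distribution of the test statistics.
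For empirical likelihood, \citet[Theorem 3.1]{kim} identified the joint limit as a multivariate chi-square distribution and based two multiple testing procedures on it.
Their result extends the theory for one constraint of \citet{qin} and \citet{adimari}.
The proof follows \citet[Chapter 11]{owen2001}.
It shows that a Lagrange multiplier exists near the true parameter, bounds it, linearizes it, and inserts it into a third-order expansion of the logarithm.
A second Lagrangian then deals with the hypothesis.

Other routes to the quadratic approximation are known.
\citet{hjort} compared the maximum of the dual objective with that of a quadratic.
\citet[Lemma 5.2]{peng} turned Owen's analysis of the multiplier into deterministic inequalities and showed, by a separate half-space argument, that the convex hull assumption is redundant.
\citet{duchi} and \citet{namkoong} worked with the weights instead.
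In particular, \citet{namkoong} used Euclidean likelihood weights to show that the cost of moving a sample mean by $O(n^{-1/2})$ is asymptotically quadratic, and deduced limits for functions of a mean.
That paper and \citet{peng} are the closest to the present one.

This article replaces the asymptotic expansion by the inequality
\[
\frac{nQ_n}{1+\delta_n}\le l_n\le\frac{nQ_n}{1-\delta_n},
\]
where $l_n$ is the empirical likelihood statistic, $Q_n$ is the usual quadratic form, and $\delta_n$ is explicit.
Each side takes a few lines.
The upper bound needs $\delta_n<1$, but the lower bound needs no smallness assumption.
For this reason we never have to show that the optimal weights, the multiplier, or the constrained minimizer lie in a small neighborhood.
The ingredients are familiar.
The upper bound uses the Euclidean likelihood weights of \citet{owen1991}; see also \citet{back}.
The lower bound is weak duality through the arithmetic--geometric mean inequality, a standard device found, for example, in \citet[Lemma A.9]{gao}.
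The final passage to a tangent space is the idea of \citet{chernoff}.
Our contribution is to combine the two bounds in a form that can be minimized directly.

Read literally, the theorem of \citet{kim} is false, for two reasons.
The constant in the radius of its local balls cannot be held fixed.
Also, its proof uses a bound on the estimating functions near the true parameter, whereas its conditions give the bound only at that point.
With the radius allowed to diverge, we prove the theorem under the printed conditions for all independent data, and for all dependent data whose rate is root-$n$ or faster.
At slower rates the printed conditions do not suffice, and we prove it under the bound that the original proof uses.

Section~\ref{sec:prelim} fixes notation and states the inequality.
Section~\ref{sec:theory} gives the limit theorem and determines its scope, and Section~\ref{sec:discussion} adds some comments.
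All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Empirical likelihood and multiple hypotheses}
Let $X_1,X_2,\dots$ be a sequence of observations, which need be neither independent nor identically distributed.
The true parameter $\theta_0$ is an interior point of $\Theta\subseteq\mathbb R^p$.
For an estimating function $g$ with values in $\mathbb R^p$, write $g_i(\theta)=g(X_i,\theta)$ and
\[
G_n(\theta)=\frac1n\sum_{i=1}^n g_i(\theta),\qquad
S_n(\theta)=\frac1n\sum_{i=1}^n g_i(\theta)g_i(\theta)^\top .
\]
The population version of $G_n$ is denoted by $G$; only its Jacobian $\partial_\theta G$ will be used.
Positive weights $w_1,\dots,w_n$ are \emph{feasible} at $\theta$ if $\sum_i w_i=1$ and $\sum_i w_ig_i(\theta)=0$.
With $\inf\emptyset=\infty$, set
\[
l_n(\theta)=\inf\Big\{-2\sum_{i=1}^n\log(nw_i): w\text{ is feasible at }\theta\Big\}.
\]
Let $\Conv_n(\theta)$ be the interior of the convex hull of $g_1(\theta),\dots,g_n(\theta)$.
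If it contains $0$, there is a vector $\lambda$ such that
\begin{equation}\label{eq:dual}
1+\lambda^\top g_i(\theta)>0\text{ for all }i\le n
\quad\text{and}\quad
l_n(\theta)=2\sum_{i=1}^n\log\{1+\lambda^\top g_i(\theta)\}
\end{equation}
\citep[Chapter 3]{owen2001}.
We need \eqref{eq:dual} only for the counterexample.

The hypotheses are $H_j=\{\theta\in\Theta:h_j(\theta)=0\}$ for $j=1,\dots,m$, where $h_j$ has $q_j$ components.
The complete null hypothesis $H_0$ says that $\theta_0$ belongs to all of them.
We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, and use outer probability if a supremum or infimum is not measurable.

\subsection{A two-sided bound}
Where $S_n(\theta)$ is nonsingular, put
\[
Q_n(\theta)=G_n(\theta)^\top S_n(\theta)^{-1}G_n(\theta),\qquad
\delta_n(\theta)=\max_{i\le n}\big|g_i(\theta)^\top S_n(\theta)^{-1}G_n(\theta)\big|.
\]

\begin{lemma}\label{lem:bound}
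For every sample and every $\theta$ with $S_n(\theta)$ nonsingular,
\[
\frac{nQ_n(\theta)}{1+\delta_n(\theta)}\le l_n(\theta)\le\frac{nQ_n(\theta)}{1-\delta_n(\theta)},
\]
where the upper bound is asserted only if $\delta_n(\theta)<1$.
\end{lemma}

\section{Asymptotics for multiple testing}\label{sec:theory}
\subsection{Multivariate chi-square calibration}
\begin{definition}[\citealp{dickhaus}]
Let $Z_j\sim N(0,I_{q_j})$, $j=1,\dots,m$, be jointly normal with overall correlation matrix $R$.
The law of $(|Z_1|^2,\dots,|Z_m|^2)$ is the multivariate chi-square distribution $\chi^2(m,q,R)$, where $q=(q_1,\dots,q_m)$.
\end{definition}

The conditions of \citet{kim}, in their numbering, are as follows.
\begin{condition}
$0\in\Conv_n(\theta_0)$ with probability tending to one.
\end{condition}
\begin{condition}
On a neighborhood $\mathcal N$ of $\theta_0$, the function $G$ and, almost surely, each $g_i$ are of class $C^1$.
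Moreover, $\sup_{\mathcal N}\|\partial_\theta G_n-\partial_\theta G\|=o_P(1)$, and $W=\partial_\theta G(\theta_0)^{-1}$ exists.
\end{condition}
\begin{condition}
$\sup_{\theta\in\mathcal N}\|S_n(\theta)-V(\theta)\|=o_P(1)$, where $V(\cdot)$ is continuous at $\theta_0$ and $V=V(\theta_0)$ is positive definite.
\end{condition}
\begin{condition}
For some positive $a_n\to\infty$, the vector $U_n=a_nG_n(\theta_0)$ converges in distribution to $U\sim N(0,V)$.
\end{condition}
\begin{condition}
$\max_{i\le n}|g_i(\theta_0)|=o_P(a_n)$ and $\max_{i\le n}\|\partial_\theta g_i(\theta_0)\|=O_P(a_n)$.
\end{condition}
\begin{condition}
Each $h_j$ is of class $C^1$ on $\mathcal N$, and $J_j=\partial_\theta h_j(\theta_0)$ has rank $q_j\le p$.
\end{condition}

In the original proof, Condition 5 serves only to assert that $\max_i|g_i(\widehat\theta)|=o_P(a_n)$ whenever $\widehat\theta-\theta_0=O_P(a_n^{-1})$.
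An equivalent form of that assertion is the following.
\begin{conditionp}
For every fixed $K>0$, $\ \gamma_n(K):=\max_{i\le n}\sup_{|\theta-\theta_0|\le K/a_n}|g_i(\theta)|=o_P(a_n)$.
\end{conditionp}
By the mean value inequality, Condition 5 implies Condition 5$'$ if its Jacobian bound holds uniformly on these balls, as it does when $g$ is affine in $\theta$.
Section~\ref{sec:scope} shows that Condition 5$'$ is automatic except for dependent data with slow rates.

For positive numbers $K_n$, let $\overline K_n=\{\theta:|\theta-\theta_0|\le K_n/a_n\}$ and
\[
T_{nj}=\frac{a_n^2}{n}\inf_{\theta\in H_j\cap\overline K_n}l_n(\theta),\qquad T_n=(T_{n1},\dots,T_{nm}).
\]
Put $M=WVW^\top$ and $A_j=(J_jW)^\top(J_jMJ_j^\top)^{-1}J_jW$, and let $T=(U^\top A_1U,\dots,U^\top A_mU)$.

\begin{theorem}\label{thm:main}
Assume $H_0$ and Conditions 2, 3, 4, 5$\,'$, and 6.
There are sequences $K_n$ with
\begin{equation}\label{eq:radii}
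K_n\to\infty,\qquad K_n/a_n\to0,\qquad \gamma_n(K_n)=o_P(a_n).
\end{equation}
For every such sequence, $T_{nj}=U_n^\top A_jU_n+o_P(1)$ for each $j$, and
\[
T_n\to T\sim\chi^2(m,q,R)
\]
in distribution, where $R$ is the joint correlation matrix of the vectors $Z_j=(J_jMJ_j^\top)^{-1/2}J_jWU$.
\end{theorem}

\begin{remark}
The expansion of $T_{nj}$ uses no hypothesis other than $H_j$.
Any subfamily of true hypotheses therefore has the corresponding limit, whether or not the others hold.
This is the asymptotic subset pivotality noted by \citet[Remark 2]{kim}.
\end{remark}

\begin{remark}
In a general block design, $g_i(\theta)$ is $X_i-\theta$ with the unobserved coordinates replaced by zero.
This function is affine in $\theta$, so the verification of Conditions 2--5 in \citet[Section 3.2]{kim} makes Theorem~\ref{thm:main} applicable with $a_n=\sqrt n$.
\end{remark}

\subsection{Scope of the theorem}\label{sec:scope}
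The next two results compare Theorem~\ref{thm:main} with the printed statement.
Neither is used in its proof.

\begin{proposition}\label{prop:auto}
Assume Conditions 3 and 4.
Suppose that the $X_i$ are independent or, more generally, that $\liminf a_n/\sqrt n>0$.
Then $\gamma_n(K_n)=o_P(a_n)$ whenever $K_n/a_n\to0$.
In particular, Condition 5$\,'$ holds.
\end{proposition}

In these cases Conditions 1 and 5 can simply be deleted from the original theorem, and every $K_n\to\infty$ with $K_n=o(a_n)$ may be used.
The threshold $\sqrt n$ cannot be lowered to any smaller power of $n$.

\begin{proposition}\label{prop:counter}
\textup{(a)} For independent $N(0,I_2)$ observations, $g_i(\theta)=X_i-\theta$, and the hypothesis $\theta_2=0$, the statistic has a $\chi^2_1$ limit only if $K_n\to\infty$.

\textup{(b)} For each $0<\alpha<1/2$, there is a model satisfying $H_0$ and Conditions 1--6 with $a_n=n^\alpha$ in which $T_n$ does not converge in distribution to $T$ for any sequence $K_n$.
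\end{proposition}

\section{Discussion}\label{sec:discussion}
Lemma~\ref{lem:bound} is the only property of empirical likelihood that the proof of Theorem~\ref{thm:main} uses.
The rest concerns the distance from a point to a smooth surface.
Normality enters only in the last step, so the expansion $T_{nj}=U_n^\top A_jU_n+o_P(1)$ holds whenever $U_n=O_P(1)$.
The proof also applies unchanged to triangular arrays, although Proposition~\ref{prop:auto} relies on having a single sequence of observations.
We have not revisited the Monte Carlo and bootstrap calibrations that \citet{kim} build on the limit theorem.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Suppress $\theta$ and the subscript $n$, and let $y_i=g_i^\top S^{-1}G$, where $G$ here means $G_n(\theta)$.
Then $|y_i|\le\delta$ and
\[
\sum_i y_ig_i=nG,\qquad \sum_i y_i=\sum_i y_i^2=nQ.
\]
If $0<c\le1$ and $1+z\ge c$, then
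\begin{equation}\label{eq:log}
2\log(1+z)=2z-2\int_0^z\frac{u\,du}{1+u}\ge 2z-\frac{z^2}{c}.
\end{equation}

For the lower bound, put $c=1/(1+\delta)$, so that $1+cy_i\ge c$.
Feasible weights satisfy $\sum_iw_i(1+cy_i)=1$, so $\prod_i nw_i(1+cy_i)\le1$ by the arithmetic--geometric mean inequality.
By \eqref{eq:log},
\[
-2\sum_i\log(nw_i)\ge2\sum_i\log(1+cy_i)\ge 2cnQ-cnQ=\frac{nQ}{1+\delta}.
\]

If $\delta<1$, then $Q\le\delta<1$, and the weights $w_i=(1-y_i)/\{n(1-Q)\}$ are feasible by the first display.
By \eqref{eq:log} with $c=1-\delta$,
\[
l\le 2n\log(1-Q)-2\sum_i\log(1-y_i)\le-2nQ+2nQ+\frac{nQ}{1-\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Condition 5$'$, there are $n_1<n_2<\cdots$ such that $a_n\ge k^2$ and $P\{\gamma_n(k)>a_n/k\}\le1/k$ for $n\ge n_k$.
Taking $K_n=k$ for $n_k\le n<n_{k+1}$ gives \eqref{eq:radii}.
Now fix any sequence satisfying \eqref{eq:radii}, and fix $j$.
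Use the norm $|x|_M=(x^\top M^{-1}x)^{1/2}=|V^{-1/2}W^{-1}x|$, and write
\[
t=a_n(\theta-\theta_0),\qquad x_n=-WU_n,\qquad d(\theta)=|t-x_n|_M,\qquad s(\theta)=a_nQ_n(\theta)^{1/2}.
\]

\emph{Step 1: reduction to a distance.}
The balls $\overline K_n$ shrink to $\theta_0$.
Condition 3, and Condition 2 integrated along the segment from $\theta_0$ to $\theta$, therefore give, uniformly on $\overline K_n$,
\[
S_n(\theta)^{-1/2}=V^{-1/2}+o_P(1),\qquad a_nG_n(\theta)=W^{-1}(t-x_n)+o_P(1)\,t.
\]
Here $s=|S_n^{-1/2}a_nG_n|$, and $|t|\le O_P(1)(1+d)$ because $x_n=O_P(1)$.
Also, $\delta_n\le\gamma_n(K_n)\|S_n^{-1/2}\|s/a_n$ by the Cauchy--Schwarz inequality.
Hence there is $\epsilon_n=o_P(1)$, not depending on $\theta$, such that with probability tending to one,
\[
|s-d|\le\epsilon_n(1+d)\quad\text{and}\quad\delta_n\le\epsilon_ns\qquad\text{on }\overline K_n.
\]
Let $s_*$ and $d_*$ be the infima of $s$ and $d$ over $H_j\cap\overline K_n$.
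Since $d_*\le d(\theta_0)=O_P(1)$, taking infima in $(1-\epsilon_n)d-\epsilon_n\le s\le(1+\epsilon_n)d+\epsilon_n$ gives $s_*=d_*+o_P(1)$.
The functions $s^2/(1\pm\epsilon_ns)$ are continuous and increasing in $s\ge0$ where their denominators are positive.
Taking infima in Lemma~\ref{lem:bound} thus gives, with probability tending to one,
\[
\frac{s_*^2}{1+\epsilon_ns_*}\le T_{nj}\le\frac{s_*^2}{1-\epsilon_ns_*}.
\]
Therefore $T_{nj}=d_*^2+o_P(1)$.
This step has not used $K_n\to\infty$.

\emph{Step 2: evaluation of the distance.}
Let $H=H_j-\theta_0$ and $L=\ker J_j$, and measure distances in $|\cdot|_M$.
By Condition 6 and the implicit function theorem, $H$ coincides near $0$ with a graph $\{v+r(v):v\in L\text{ near }0\}$, where $r(v)\perp L$ and $r(v)=o(|v|)$.
Both $H$ and $L$ contain $0$, so their distances from a point $x$ depend only on their points of $M$-norm at most $2|x|_M$.
Every such point of one set is within $o(|x|)$ of the other set.
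Thus
\[
\dist(x,H)=\dist(x,L)+o(|x|)\qquad\text{as }x\to0.
\]
Take $x=x_n/a_n$.
Since $K_n\to\infty$, the points just mentioned lie in $\overline K_n-\theta_0$ with probability tending to one, and then $d_*=a_n\dist(x_n/a_n,H)=\dist(x_n,L)+o_P(1)$.
Finally, $\dist(x_n,L)$ is the Euclidean length of the projection of $M^{-1/2}x_n$ onto the row space of $J_jM^{1/2}$.
It follows that
\[
T_{nj}=(J_jx_n)^\top(J_jMJ_j^\top)^{-1}J_jx_n+o_P(1)=U_n^\top A_jU_n+o_P(1).
\]
The vector $U_n$ is the same for every $j$, so $T_n\to T$ by Condition 4, the continuous mapping theorem, and Slutsky's lemma.
The $Z_j$ are jointly normal, $Z_j\sim N(0,I_{q_j})$, and $U^\top A_jU=|Z_j|^2$.
Hence $T\sim\chi^2(m,q,R)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auto}]
We use two standard devices, a grid argument and symmetrization.
By Condition 3, $\tr V(\theta)\le C$ on some ball $B\subseteq\mathcal N$ centered at $\theta_0$.
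Fix an integer $N$ and put $k_r=\lfloor rn/N\rfloor$.
Since $\sum_{i\le k}|g_i(\theta)|^2=k\tr S_k(\theta)$, Condition 3 gives
\[
\sum_{k_{r-1}<i\le k_r}|g_i(\theta)|^2=(k_r-k_{r-1})\tr V(\theta)+o_P(n)\le\frac{Cn}{N}+o_P(n)
\]
uniformly in $\theta\in B$ and $r=1,\dots,N$.
Each $i\le n$ occurs in one of these sums, and $N$ is arbitrary.
So $\max_{i\le n}\sup_B|g_i|=o_P(\sqrt n)$, which proves the claim when $\liminf a_n/\sqrt n>0$.

Suppose now that the $X_i$ are independent.
Let $\Delta_i$ be the first coordinate of $g(X_i,\theta_0)-g(X_i',\theta_0)$, where $(X_i')$ is an independent copy of $(X_i)$.
The $\Delta_i$ are independent and symmetric.
Given their absolute values, $\sum_{i\le n}\Delta_i$ has mean zero and variance $\sum_{i\le n}\Delta_i^2$, which is $O_P(n)$ by Condition 3.
Hence $\sum_{i\le n}\Delta_i=O_P(\sqrt n)$.
By Condition 4, $a_nn^{-1}\sum_{i\le n}\Delta_i$ has the nondegenerate limit $N(0,2V_{11})$, so no subsequence of $a_n/\sqrt n$ tends to zero.
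\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $0<\alpha\le1/2$, let the two coordinates of $(\xi_i)$ be independent standard fractional Gaussian noises with Hurst index $1-\alpha$ \citep{mandelbrot}.
This is a stationary ergodic sequence with $\xi_i\sim N(0,I_2)$, and its sample mean satisfies $n^\alpha\bar\xi_n\sim N(0,I_2)$.
Its terms are independent when $\alpha=1/2$.
A union bound gives $\max_{i\le n}|\xi_i|=O_P(\sqrt{\log n})$.
Take $\Theta=\mathbb R^2$, $\theta_0=0$, $a_n=n^\alpha$, and $h_j(\theta)=\theta_j$ for $j=1,2$.

(a) Let $g_i(\theta)=\xi_i-\theta$.
Conditions 2--4 and 5$'$ hold with $V=M=-W=I_2$.
If $K_n\to K<\infty$ along a subsequence, then along it Step 1 above gives
\[
T_{n2}=U_{n2}^2+(|U_{n1}|-K)_+^2+o_P(1).
\]
The limit law has mean greater than one, so it is not $\chi^2_1$.
This holds for every $\alpha\le1/2$, and $\alpha=1/2$ is the stated case.

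(b) Choose $\alpha<\beta<1/2$ and a symmetric random sign $\sigma$ independent of $(\xi_i)$.
Put $\kappa_i=\sigma(-1)^ki^\beta$ if $i=2^k$ for an integer $k\ge0$, and $\kappa_i=0$ otherwise.
With $X_i=(\xi_i,\kappa_i)$ and $\psi(x)=x^2/(1+x^2)$, define
\[
g_i(\theta)=\xi_i-\theta+\kappa_i\psi(\kappa_i\theta_2)\,(1,0)^\top .
\]

We first check the conditions, with $\mathcal N$ the unit ball.
The added term is odd in $\sigma$, so $E\{g_i(\theta)\}=-\theta$.
As $\psi$ and $\psi'$ are bounded and $\sum_{i\le n}\kappa_i^2=O(n^{2\beta})=o(n)$, its average Jacobian and its mean square tend to zero uniformly.
This gives Conditions 2 and 3, with $V(\theta)=I_2+\theta\theta^\top$.
Conditions 4 and 5 hold because $\psi(0)=\psi'(0)=0$, and Condition 6 is clear.
By the ergodic theorem, almost surely each open quadrant contains some $\xi_i$ with $\kappa_i=0$ and both coordinates larger than $2$ in absolute value.
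For $|\theta|\le1$, the four corresponding vectors $g_i(\theta)$ stay in their quadrants and have coordinates larger than $1$ in absolute value.
So for all large $n$ and all $|\theta|\le1$ we have $0\in\Conv_n(\theta)$, which includes Condition 1, and the positivity in \eqref{eq:dual} forces $|\lambda_1|+|\lambda_2|<1$.

Suppose that $T_n\to T$ in distribution.
The added term vanishes on $H_2$, so the argument for (a) shows that $K_n\to\infty$.
Then $\theta^*=(0,\bar\xi_{n2})$ belongs to $H_1\cap\overline K_n$ with probability tending to one.
Let $i$ be either of the two largest powers of two not exceeding $n$.
We have $|\kappa_i|\ge(n/4)^\beta$, so $\psi(\kappa_i\bar\xi_{n2})\to1$ in probability.
With probability tending to one, the first coordinates of these two vectors $g_i(\theta^*)$ therefore have opposite signs and absolute values at least $(n/4)^\beta/2$.
Their second coordinates are $O_P(1)$.
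Since $|\lambda_2|<1$, the positivity in \eqref{eq:dual} at $\theta^*$ gives $\lambda_1=O_P(n^{-\beta})$.
The second coordinate of $G_n(\theta^*)$ is zero, and the first is $\bar\xi_{n1}+O(n^{\beta-1})=O_P(n^{-\alpha})$.
Using $\log(1+z)\le z$ in \eqref{eq:dual}, we obtain, with probability tending to one,
\[
0\le T_{n1}\le\frac{a_n^2}{n}\,l_n(\theta^*)\le2a_n^2\lambda^\top G_n(\theta^*)=O_P(n^{\alpha-\beta}).
\]
Thus $T_{n1}\to0$ in probability, which contradicts its convergence to $\chi^2_1$.
\end{proof}

\end{document}
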